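\documentclass{article}
\usepackage{amssymb,amsmath}

\newcounter{punct}[section]
\renewcommand{\thepunct}{\arabic{section}.\arabic{punct}}
\newcommand{\punct}[1]{\medskip\refstepcounter{punct}{\bf\thepunct. #1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\U{\mathrm U}
\def\SU{\mathrm{SU}}
\def\GL{\mathrm{GL}}
\def\SL{\mathrm{SL}}
\def\C{\mathbb C}
\def\T{\mathbb T}
\def\E{\mathbf E\,}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\cT{\mathcal T}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\const{\mathrm{const}}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\ov{\overline}
\def\epsilon{\varepsilon}
\def\le{\leqslant}
\def\ge{\geqslant}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}

\begin{document}

\begin{center}
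\Large\bf
Limits of radial parts of Haar measures,\\
invariant measures on loop groups,\\
and non-Abelian multiplicative chaos
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small Let $n\ge2$ and let $\chi_k$ be the $n\times n$ Livshits characteristic function of a Haar random element of $\U(n+nk)$. We show that the three Birkhoff factors of the loop $z^{-k}\chi_k(z)$ converge in law as $k\to\infty$. The limit is invariant under left and right multiplication by polynomial loops in $\SU(n)$. This construction identifies the invariant measure with the inverse limit of the radial parts of the Haar measures of the groups $\U(n+nk)$. We describe the law of the holomorphic factor by an explicit stochastic equation. We prove that this factor generates a matrix-valued multiplicative chaos on the circle whose normalization has independent Verblunsky coefficients. All the statements extend to quasi-invariant measures of any level $l>-1$.}

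\section{The statements}

\punct{The aim of the paper.}
Conjugacy classes of $\U(n+m)$ with respect to $\U(m)$ are described by rational inner $n\times n$ matrix functions $\chi(z)$. Neretin \cite{Ner} computed the image of the Haar measure on the space of these functions, as an extension of the Weyl integration formula and as a source of random holomorphic matrix functions. We ask what this measure becomes as $m\to\infty$.

Inside the disc $\chi$ tends to zero, and $\sqrt m\,\chi$ tends to a Gaussian series, see Krishnapur \cite{Kri}. On the unit circle, however, $\chi$ is a loop in $\U(n)$. We show that this loop has a limit of a different nature. The limit is a {\it Haar measure of the loop group} in the sense of Pickrell \cite{Pic1}, \cite{Pic2}, i.e., a two-sided invariant probability measure on a completion of the group. No information is lost in the limit: the conjugacy classes of all the finite matrices can be recovered from it. The tool for the recovery is a matrix version of Gaussian multiplicative chaos.

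Throughout the paper
$$
n\ge2,\qquad l>-1,\qquad \theta:=n+l .
$$
The Haar measure corresponds to $l=0$.

\punct{Characteristic functions and Schur parameters.}
For $g=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}\in\U(n+m)$ put
$$
\chi(z)=\alpha+z\beta(1-z\delta)^{-1}\gamma .
$$
This function is {\it inner}: it is contractive in the disc and unitary on the circle $\T$. For almost all $g$ it has {\it degree} $m$ (i.e., $\det\chi$ is a Blaschke product of degree $m$) and determines $g$ up to conjugation by $\U(m)$, see \cite{Ner}. Let $\nu_m$ be the law of $\chi$ for Haar distributed $g$. For $m=nk$ we set
$$
\sigma(\chi):=\left|\det\begin{pmatrix}\beta\\ \beta\delta\\ \vdots\\ \beta\delta^{k-1}\end{pmatrix}\right| .
$$

For an $n\times n$ matrix $a$ with $\|a\|<1$ put $\rho=(1-a^*a)^{1/2}$, $\wt\rho=(1-aa^*)^{1/2}$, and consider the automorphism of the matrix ball
$$
\Phi_a(w)=a+\wt\rho\,w(1+a^*w)^{-1}\rho .
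$$
Let $\chi_0,a_1,a_2,\dots$ be independent, where $\chi_0$ is Haar distributed in $\U(n)$ and $a_k$ has the density
\begin{equation}
\const\cdot\det(1-a^*a)^{\theta k-n},\qquad \|a\|<1 .
\label{eq:density}
\end{equation}
Denote this probability space by $\Omega$, and define
\begin{equation}
\chi_k(z)=\Phi_{a_k}\bigl(z\chi_{k-1}(z)\bigr).
\label{eq:recursion}
\end{equation}

\begin{lemma}
\label{l:schur}
The law of $\chi_k$ is $\const\cdot\sigma^{2l}\,\nu_{nk}$.
\end{lemma}

Since $a_k=\chi_k(0)$, the function $\chi_k$ determines $\chi_{k-1}$. Thus $\Omega$ is the inverse limit of the spaces of conjugacy classes of $\U(n+nk)$ by $\U(nk)$. For $l=0$ the measures on these spaces are the radial parts computed in \cite{Ner}. For $l\le-1$ the density of $a_1$ is not integrable, so our range of $l$ is the whole range of the model.

\punct{Birkhoff triples.}
A {\it triple} $h=(h^-,h^0,h^+)$ consists of a matrix $h^0\in\GL(n,\C)$ and two holomorphic $\GL(n,\C)$-valued functions: $h^+$ in $|z|<1$ with $h^+(0)=1$, and $h^-$ in $1<|z|\le\infty$ with $h^-(\infty)=1$. We use the topology of locally uniform convergence. A rational loop admitting a Birkhoff factorization $h^-h^0h^+$ is identified with its triple. For a general triple the product makes no sense; triples form the big cell of the hyperfunction completion of the loop group \cite{Pic2}. We write $f^*(z)=f(1/\ov z)^*$ and $h^*=((h^+)^*,(h^0)^*,(h^-)^*)$.

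Let $\omega$ be a {\it polynomial loop}, i.e., a map $\T\to\SU(n)$ with finite Fourier series. Let $\cH_+\subset L^2(\T,\C^n)$ be the Hardy space and $\cH_-$ its orthogonal complement. For large $d$ consider the map of Euclidean spaces of equal dimension
\begin{equation}
\omega\cH_+/z^d\cH_+\to\cH_+/z^d\cH_+,\qquad f\mapsto(h^+)^{-1}(h^+f)_+ ,
\label{eq:projection}
\end{equation}
where $(\cdot)_+$ discards the principal part at $0$. Denote by $c(h,\omega)$ the modulus of its determinant. It does not depend on $d$.

We recall the standard properties, cf. \cite{PS}, Chapter 8. One has $c(h,\omega)\ne0$ if and only if $h^+\omega=p^-p^0p^+$ for a triple $p$ in which $p^-$ is a polynomial in $z^{-1}$ with determinant $1$. In this case we put
$$
h\omega:=\bigl(h^-h^0p^-(h^0)^{-1},\ h^0p^0,\ p^+\bigr).
$$
This partially defined action is continuous in $h$, it extends the multiplication of loops, and $c(h,\omega\omega')=c(h,\omega)\,c(h\omega,\omega')$. The cocycle $c$ is that of the determinant line bundle.

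\punct{The limit measure.}

\begin{theorem}
\label{th:1}
Almost surely the loops $z^{-k}\chi_k(z)$ have Birkhoff factorizations, and their triples converge to a triple $h$. For every polynomial loop $\omega$ the product $h\omega$ is defined a.s., and
\begin{equation}
\E\bigl[G(h\omega)\,c(h,\omega)^{2l}\bigr]=\E G(h)
\label{eq:level}
\end{equation}
for all Borel functions $G\ge0$. The same holds with $h^*$ in place of $h$. In particular, for $l=0$ the law of $h$ is invariant under left and right multiplication by polynomial loops in $\SU(n)$.
\end{theorem}

To describe the law of $h^+$, take independent matrix Brownian motions $B_0,B_1,\dots$ Here $B_0$ is Hermitian, $B_j$ for $j\ge1$ has independent complex entries, and every entry has variance $1$ per unit time. Solve the Stratonovich equation
\begin{equation}
dY_t(z)=\sqrt{2/\theta}\ Y_t(z)\circ\Bigl(\tfrac12\,dB_0+\sum_{j\ge1}e^{jt}z^j\,dB_j\Bigr),\qquad Y_{-T}=1,
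\label{eq:SDE}
\end{equation}
on $[-T,0]$. It is a triangular system for the Taylor coefficients of $Y_t$.

\begin{theorem}
\label{th:2}
As $T\to\infty$, the Taylor coefficients of $Y_0(0)^{-1}Y_0(z)$ converge jointly in law to those of $h^+(z)$.
\end{theorem}

For scalars, (\ref{eq:SDE}) gives $\exp\sum_j\xi_jz^j/\sqrt{\theta j}$ with standard complex Gaussians $\xi_j$. So the case $l=0$ of Theorem \ref{th:2} is a non-commutative version of the Diaconis--Shahshahani theorem \cite{DS}.

Let $d\zeta$ be the uniform probability measure on $\T$.

\begin{theorem}
\label{th:3}
{\rm a)} There is a random positive matrix-valued measure $\cM$ on $\T$, without atoms and with invertible total mass $S$, such that for every continuous function $\varphi$
$$
(1-r)^{n/\theta}\int_\T\varphi(\zeta)\,h^+(r\zeta)\,h^+(r\zeta)^*\,d\zeta\ \longrightarrow\ \int_\T\varphi\,d\cM
$$
in probability as $r\uparrow1$.

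{\rm b)} The matrix Verblunsky coefficients of $S^{-1/2}\cM S^{-1/2}$ are independent and have the densities {\rm(\ref{eq:density})}, $k=1,2,\dots$

{\rm c)} The triple $h$ determines $\chi_0,a_1,a_2,\dots$ almost surely. Thus $h$ is an isomorphism of $\Omega$ onto the space of triples equipped with the law of $h$.
\end{theorem}

For Verblunsky coefficients we follow \cite{DPS}, Chapter 3. By Theorems \ref{th:1} and \ref{th:3}, two copies of the polynomial loop group of $\SU(n)$ act on the inverse limit of the radial parts of Haar measures and preserve the measure.

\punct{Earlier work.}
Pickrell \cite{Pic1} proved the existence of two-sided invariant measures for loops in any simply connected compact group, as limit points of Wiener measures. The range $l>-1$ appears in his conjectures \cite{Pic2}, together with a conjectural product formula in root subgroup coordinates, which differ from ours. We do not treat his uniqueness conjecture, and so we do not assert that the law of $h$ agrees with his limit points. For positive levels, Baverez \cite{Bav1} constructed measures on the holomorphic factor and characterized them by their transformation law. In \cite{Bav2} he introduced the corresponding non-Abelian chaos. We do not use these results, but the idea of determining the measure from the infinitesimal transformation law (Subsect.~\ref{ss:sugawara}) is present in \cite{Bav1}.

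The scalar case of Theorems \ref{th:2} and \ref{th:3}a,b is due to Chhaibi and Najnudel \cite{CN}, see also \cite{LN}. Conditioning on the first Schur parameters and passing to a diffusion on the scale $(1-r)^{-1}$ also occur in \cite{CN}. The independence of Schur parameters of Haar matrices is known, see \cite{KN} for scalars and \cite{GR} for matrices; a related inverse limit of unitary groups is in \cite{Ner-Hua}. For integer $l$, powers of determinants of the type $\sigma$ are ground states of a matrix model in which Dorey, Tong and Turner \cite{DTT} found a current algebra in the limit of large size.

\section{Proofs}

Notation:

\smallskip

$\|\cdot\|$ is the operator norm, $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm;

\smallskip

$u,u'$ are constant unitary matrices, $v$ is a unit row vector, a contraction is a matrix of norm $\le1$;

\smallskip

$f[i]$ is the $i$-th Taylor coefficient of $f$ at $0$;

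\smallskip

$r=|z|$, $N=(1-r)^{-1}$;

\smallskip

$\cF_k$ is the $\sigma$-algebra generated by $\chi_0,a_1,\dots,a_k$;

\smallskip

$C$ denotes constants depending on $n$, $\theta$ and on the exponents of moments.

\smallskip

Note that $\theta>n-1\ge1$.

\punct{Linear fractional maps.}
Put
$$
R(a,w)=(1+a^*w)^{-1}\rho,\qquad L(a,w)=\wt\rho^{\,-1}(1+aw^{-1}).
$$
Using $a\rho=\wt\rho a$, one verifies that
\begin{gather}
\Phi_a(w)=\wt\rho^{\,-1}(w+a)R(a,w)=L(a,w)\,w\,R(a,w),
\label{eq:LR}\\
1-\Phi_a(w)^*\Phi_a(w')=R(a,w)^*(1-w^*w')R(a,w'),
\label{eq:kernel}\\
\Phi_{uau'}(uwu')=u\Phi_a(w)u',\qquad R(uau',uwu')=u'^*R(a,w)u' .
\label{eq:symmetry}
\end{gather}
Also $\Phi_a(w)^\top=\Phi_{a^\top}(w^\top)$.

Let $\phi$ be a rational inner function. Then $R(a,\phi)$ is holomorphic and invertible in $|z|\le1$. Since $\phi^{-1}=\phi^*$, the same is true of $L(a,\phi)$ in $1\le|z|\le\infty$. Both tend to $1$ as $a\to0$, uniformly in $z$ and $\phi$. So (\ref{eq:LR}) gives the following principle.

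\smallskip

$(*)$ {\it Let $\chi=\Phi_a(\phi)$, where $a$ and $\phi$ are random and depend on $k$, and $a\to0$ in probability. If the triples of one of the loops $z^{-k}\chi$, $z^{-k}\phi$ converge in law, then the triples of the other have the same limit.}

\punct{A step of the Schur algorithm.}
For $1\le s\le n$ put $D_s(z)=\diag(z\cdot1_s,1_{n-s})$.

\begin{lemma}
\label{l:step}
Let $m\ge s$ and let $\chi$ have the law $\nu_m$. Let $a$ be the matrix $\chi(0)$ with the last $n-s$ columns replaced by zeros. Then $\chi=\Phi_a(\psi D_s)$, where $\psi$ has the law $\nu_{m-s}$ and is independent of $a$. The first $s$ columns of $a$ have the density $\const\cdot\det(1-a^*a)^{m-s}$.
\end{lemma}

{\sc Proof.} The last statement is the usual formula for a corner of a Haar matrix. The relation $q=\chi(z)p$ means that $(q,x)=g(p,zx)$ for some $x\in\C^m$. Write $p=(p_1,p_2)$ and $x=(x_1,x_2)$ with $p_1,x_1\in\C^s$.

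Conjugate $g$ by an element of $\U(m)$ depending only on the first $s$ columns, so that these columns consist of the blocks $\alpha'$, $\rho'=(1-\alpha'^*\alpha')^{1/2}$, $0$. The other columns remain conditionally uniform. Multiply on the left by the inverse of the unitary matrix
$\begin{pmatrix}\wt\rho&\alpha'\\-\alpha'^*&\rho'\end{pmatrix}\oplus1$.
The result sends $p_1$ to $(0,p_1,0)$. On the remaining coordinates it is a Haar matrix $g'\in\U(n+m-s)$ independent of $\alpha'$. With $p'=(x_1,p_2)$, our relation becomes
$$
(q',x_2)=g'(D_sp',zx_2),\qquad q=\wt\rho q'+ap,\qquad p'=-a^*q'+\rho p .
$$
The first equation says that $q'=\psi D_sp'$, where $\psi$ is the characteristic function of $g'$. Eliminating $p'$ and $q'$, we get $q=\Phi_a(\psi D_s)p$. \hfill$\square$

\smallskip

We need three properties of $\sigma$. The space $\cK_\chi=\cH_+\ominus\chi\cH_+$ has the reproducing kernel $(1-\chi(z)\chi(z')^*)/(1-z\ov{z'})$, and $x\mapsto\beta(1-z\delta)^{-1}x$ is an isometry of $\C^m$ onto $\cK_\chi$. Hence $\sigma(\chi)$ is the modulus of the determinant of the map $\cK_\chi\to\cH_+/z^k\cH_+$. Put $q_\chi(z)=\det(1-z\delta)$. This is the denominator of $\det\chi$, so $\det h^+=1/q_\chi$ for the triple of $z^{-k}\chi$.

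Let $\phi$ have degree $nk$. By the transposed form of (\ref{eq:kernel}), multiplication by $\wt\rho(1+\phi a^*)^{-1}$ is a unitary operator $\cK_\phi\to\cK_{\Phi_a(\phi)}$. It is block triangular on Taylor coefficients, therefore
\begin{equation}
\sigma(\Phi_a(\phi))^2=\sigma(\phi)^2\,\det(1-a^*a)^k\,|\det(1+a^*\phi(0))|^{-2k}.
\label{eq:sigma1}
\end{equation}

Next, let $b(z)=(z-\lambda)/(1-\ov\lambda z)$, $|\lambda|<1$, and let $\psi$ have degree $n(k-1)$, with blocks $\beta,\delta$. We have $\cK_{b\psi}=\cK_b\oplus b\cK_\psi$. Multiplication by $1-\ov\lambda z$ does not change the determinant. It turns elements of the two summands into $(1-|\lambda|^2)^{1/2}p$ and $(z-\lambda)\beta(1-z\delta)^{-1}x$. For $i\ge1$ the $i$-th coefficient of the latter function is $\beta\delta^{i-1}(1-\lambda\delta)x$. Thus
\begin{equation}
\sigma(b\psi)=(1-|\lambda|^2)^{n/2}\,|q_\psi(\lambda)|\,\sigma(\psi).
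\label{eq:sigma2}
\end{equation}

Finally, $\sigma(\phi)$ is the product of the cosines of the angles between $\phi\cH_+$ and $z^k\cH_+$, or equivalently between $\cH_+$ and $f^{-1}\cH_+$, where $f=z^{-k}\phi$. This defines $\sigma(f)$ for every rational unitary loop $f$ whose determinant has winding number zero, and $\sigma(f^*)=\sigma(f)$. Let $f$ have a triple $h$. The orthogonal projection $\omega\cH_+\to f^{-1}\cH_+$ is the projection onto $\cH_+$ along $f^{-1}\cH_-=(h^+)^{-1}\cH_-$, followed by the orthogonal projection $\cH_+\to f^{-1}\cH_+$. The first map is (\ref{eq:projection}). All three maps are identical on a common subspace of finite codimension. Taking determinants on the quotients, we get
\begin{equation}
\sigma(f\omega)=c(h,\omega)\,\sigma(f).
\label{eq:sigma3}
\end{equation}

{\sc Proof of Lemma \ref{l:schur}.} For $l=0$ we iterate Lemma \ref{l:step} with $s=n$. By (\ref{eq:sigma1}) and (\ref{eq:sigma2}) with $\lambda=0$, we have $\sigma(\chi_k)^2=\prod_{j\le k}\det(1-a_j^*a_j)^j$. This gives the general case. \hfill$\square$

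\punct{Moments.}
The matrix $a_k^*a_k$ has a matrix beta distribution, and the standard formulas give
\begin{equation}
\E a_k^*a_k=\frac n{\theta k+n},\qquad \E\|a_k\|^{2p}\le Ck^{-p},\qquad
\E\rho_k^{-2}=\frac{\theta k}{\theta k-n}\quad(k\ge2).
\label{eq:beta}
\end{equation}

Let $K\ge0$, $|z|\le1$, and let $y$ be a contraction. Run (\ref{eq:recursion}) from the value $\chi_K=y$ and put
$$
w_k=z\chi_k,\qquad R_k=R(a_k,w_{k-1}),\qquad \Pi_{K,k}(z,y)=R_{K+1}\cdots R_k .
$$
We abbreviate $\Pi_k(z)=\Pi_{0,k}(z,\chi_0)$. By (\ref{eq:symmetry}), for $\zeta\in\T$ the substitution
\begin{equation}
(r\zeta,\ a_k)\mapsto(r,\ \zeta^{K-k}a_k)
\label{eq:rotation}
\end{equation}
does not change the $R_k$. So the law of $\Pi_{K,k}(z,y)$ does not depend on $\arg z$. Again by (\ref{eq:symmetry}), $\Pi_{K,k}(z,uyu')$ has the law of $u'^*\Pi_{K,k}(z,y)u'$.

\begin{lemma}
\label{l:moments}
{\rm a)} For contractions $y,y'$ and $p\ge1$,
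$$
\E|v\Pi_{K,k}(z,y'y)|^{2p}\le\E|v\Pi_{K,k}(z,y)|^{2p}.
$$

{\rm b)} For unitary $w$, the variable $|vR(a_k,w)|^2$ is distributed as a ratio of independent gamma variables with parameters $\theta k$ and $\theta k+1$. Its mean is $1$ and its variance is $2/(\theta k-1)$.

{\rm c)} If $1\le p<\theta(K+1)+1$, in particular if $1\le p\le2$, then
\begin{equation}
\E\|\Pi_{K,k}(z,y)\|^{2p}\le C\Bigl(\frac{k+1}{K+1}\Bigr)^{p(p-1)/\theta}.
\label{eq:moments}
\end{equation}
\end{lemma}

{\sc Proof.} a) Let $\|y'\|<1$. The function $\lambda\mapsto|v\Pi_{K,k}(z,\Phi_{y'}(\lambda)y)|^{2p}$ is subharmonic, $\Phi_{y'}(0)=y'$, and $\Phi_{y'}(\lambda)$ is unitary for $|\lambda|=1$. Apply the mean value inequality and take expectations. The case $\|y'\|=1$ follows by the Fatou lemma.

b) Put $t=\theta k$ and $b=a_k^*w$; this matrix has the same law as $a_k$. The matrix $X=RR^*$ is the Hermitian part of the Cayley transform $(1-b)(1+b)^{-1}=X+iX'$. In these coordinates (\ref{eq:density}) becomes
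$$
\const\cdot\det X^{t-n}\,|\det(1+X+iX')|^{-2t-2n}.
$$
Integration over $X'$ gives
$$
\const\cdot\det X^{t-n}\det(1+X)^{-2t-n}=\const\cdot\det X^{t-n}\int_{A>0}e^{-\tr A(1+X)}\det A^{2t}\,dA .
$$
So $A$ is a complex Wishart matrix with parameter $t+n$, and given $A$ the matrix $X$ is Wishart with parameter $t$ and scale $A^{-1}$. Hence $vXv^*/vA^{-1}v^*$ and $1/vA^{-1}v^*$ are independent gamma variables with parameters $t$ and $t+1$.

c) By a) and b), for any contraction $w$,
$$
\E|vR(a_k,w)|^{2p}\le\frac{\Gamma(t+p)\Gamma(t+1-p)}{\Gamma(t)\Gamma(t+1)}=1+\frac{p(p-1)}{\theta k}+O(k^{-2}).
$$
It remains to condition successively. \hfill$\square$

\punct{Convergence of the triples.}
\label{ss:convergence}
Averaging over the phase of $a_k$, we see that $\E R(a_k,w)=\E\rho_k$. This is a scalar,
$$
\mu_k=1-\frac n{2\theta k}+O(k^{-2}),\qquad\text{so}\qquad \mu_1\cdots\mu_k\sim\const\cdot k^{-n/2\theta}.
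$$
Put $\wh R_k=R_k/\mu_k$. The products $\wh R_{K+1}\cdots\wh R_k$ form a martingale in $k$.

\begin{lemma}
\label{l:tail}
For $|z|<1$, any initial contraction and all $k>K\ge0$,
$$
\E|v\wh R_{K+1}\cdots\wh R_k|^2\le\exp\bigl(CN/(K+1)\bigr).
$$
\end{lemma}

{\sc Proof.} Fix a contraction $w$ and write $\wh R=R(a_k,w)/\mu_k=1+e$. Since $R-\rho=-a^*wR$ and $\E\|R\|^4\le C$, formulas (\ref{eq:beta}) give
$$
\E e=0,\qquad \E|e|^2\le C|w|^2/k+C/k^2 .
$$
Uniformly in $w$, the difference $|\Phi_a(w)|^2-|w|^2$ is a bounded real-linear function of $a$ plus $O(\|a\|^2)$. Therefore
\begin{equation}
\E|\Phi_{a_k}(w)|^2\le|w|^2+C/k,\qquad \E|v\wh R|^2\,|\Phi_{a_k}(w)|^2\le|w|^2+C/k .
\label{eq:contraction}
\end{equation}
Let $A_k$ be the expectation in the lemma, and let $A'_k$ be the same expectation with the additional factor $|w_k|^2$. With one constant $C_1$ we obtain
$$
A_k\le(1+C_1/k^2)A_{k-1}+C_1A'_{k-1}/k,\qquad A'_k\le r^2A'_{k-1}+C_1A_{k-1}/k .
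$$
Since $r^2\le1-1/N$, the numbers $U_k=A_k+C_1NA'_k/(k+1)$ satisfy $U_k\le(1+CN/k^2)U_{k-1}$. Also $U_K\le1+CN/(K+1)$. \hfill$\square$

\smallskip

For each $r<1$ the martingale $F_k=\wh R_1\cdots\wh R_k$ is thus bounded in $L^2$ as a martingale with values in the Hardy space of the disc $|z|<r$. So a.s. it converges locally uniformly to a function $F$. In the same way $\wh R_2\cdots\wh R_k$ converges to a function $\wt F$ with square integrable Taylor coefficients. By (\ref{eq:beta}),
$$
\E\bigl|(\wh R_2\cdots\wh R_k)(0)^{-1}\bigr|^2=n\prod_{j=2}^k\frac{\mu_j^2\,\theta j}{\theta j-n}\le C .
$$
By the Fatou lemma $\wt F(0)$ is a.s. invertible and $\E|\wt F(0)^{-1}|^2<\infty$. By the Hurwitz theorem $F(z)$ is invertible in the whole disc.

Iterating (\ref{eq:LR}), we get
$$
z^{-k}\chi_k=F_k^-\,\chi_0\,F_k,\qquad F_k^-=\mu_kL(a_k,w_{k-1})\cdots\mu_1L(a_1,w_0).
$$
The function $\bigl(((F_k^-)^*)^{-1}\bigr)^\top$ is the function $F_k$ constructed from $\chi_0^\top,a_1^\top,\dots$ So $F_k^-$ also converges a.s. to an invertible function $F^-$ in $|z|>1$. This proves the first assertion of Theorem \ref{th:1}, with
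$$
h^-=F^-F^-(\infty)^{-1},\qquad h^0=F^-(\infty)\chi_0F(0),\qquad h^+=F(0)^{-1}F .
$$

\punct{Invariance.}
Call a loop $\omega$ good if $h\omega$ is defined a.s. and (\ref{eq:level}) holds. Products of good loops are good. Constant loops are good by (\ref{eq:symmetry}). Put $D=D_1$. The subgroups $\SU(n)$ and $D^{-1}\SU(n)D$ contain the copies of $\SU(2)$ attached to all simple affine roots, so they generate the polynomial loop group (\cite{PS}, \S5.2). It remains to treat $\omega=D^{-1}uD$.

Apply Lemma \ref{l:step} with $s=1$, $m=nk$, and write $\chi=\Phi_a(\phi)$, $\phi=\psi D$. Here $\phi(0)a^*=0$, so (\ref{eq:sigma1}) gives $\sigma(\chi)^2=\sigma(\phi)^2(1-|a|^2)^k$. Consequently $a$ and $\psi$ remain independent under the measure $\const\cdot\sigma^{2l}\nu_m$. Their laws are proportional to
$$
(1-|a|^2)^{\theta k-1}da\qquad\text{and}\qquad\sigma(\psi D)^{2l}\,\nu_{m-1}(d\psi).
$$
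In particular $a\to0$, and by $(*)$ the triple $h_k$ of $z^{-k}\psi D$ converges in law to $h$.

Now $\psi D\omega=\psi uD$, and the map $\psi\mapsto\psi u$ preserves $\nu_{m-1}$. By (\ref{eq:sigma3}), {\it identity {\rm(\ref{eq:level})} holds exactly for $h_k$}.

Take a bounded continuous $G$ vanishing outside the set $\epsilon<c(\cdot,\omega^{-1})<1/\epsilon$. Then $G(h\omega)c(h,\omega)^{2l}$, extended by zero, is bounded and continuous, and we can pass to the limit. Hence $\omega$ is good provided that $c(h,\omega)\,c(h,\omega^{-1})\ne0$ a.s. For fixed $h$, the function $c(h,D^{-1}uD)^2$ is real analytic in $u$ and equals $1$ at $u=1$. By the Fubini theorem, $D^{-1}uD$ is good for almost all $u$. Every $u$ is a product of two elements of a given set of full measure, so all these loops are good.

For $h^*$ we use the transposed form of Lemma \ref{l:step}, namely $\chi=\Phi_a(D\psi)$, where $a$ retains the first row of $\chi(0)$. Now $a^*D(0)=0$, and we repeat the argument with left multiplication by $DuD^{-1}$ and the identity $\sigma(f^*)=\sigma(f)$. Theorem \ref{th:1} is proved. \hfill$\square$

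\punct{Start of the proof of Theorem \ref{th:2}. The determinant.}
Write
$$
h^+=e^{-\xi/n}x,\qquad \xi(z)=\sum_{j\ge1}\xi_jz^j,\qquad \det x(z)=1 .
$$

\begin{lemma}
\label{l:gauss}
The $\xi_j$ are independent centered circular complex Gaussian variables with $\E|\xi_j|^2=n/(\theta j)$. They are independent of $x$.
\end{lemma}

{\sc Proof.} We make a step of the Schur algorithm at a point $\lambda$ of the disc. Let $b$ be as in (\ref{eq:sigma2}). If $\chi$ corresponds to $g\in\U(n+m)$, then $\chi\circ b^{-1}$ corresponds to $\Phi_A(g)$, where $A=0_n\oplus(-\ov\lambda)1_m$; this follows at once from the relation $(q,x)=g(p,zx)$. The Jacobian of $\Phi_A$ on the unitary group is the Poisson kernel of \cite{Hua}, Chapter 4,
$$
\const\cdot|\det(1+A^*g)|^{-2(n+m)}=\const\cdot|q_\chi(\lambda)|^{-2(n+m)} .
$$
Apply Lemma \ref{l:step} with $s=n$ to $\chi\circ b^{-1}$. We find that under the measure $\const\cdot|q_\chi(\lambda)|^{-2(n+m)}\nu_m$ we have $\chi=\Phi_a(b\psi)$, where $a=\chi(\lambda)$ and $\psi$ are independent with laws proportional to $\det(1-a^*a)^{m-n}da$ and $|q_\psi(\lambda)|^{-2m}\nu_{m-n}$.

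Put $y=b(0)\psi(0)=-\lambda\psi(0)$. Taking determinants in (\ref{eq:LR}), we get
$$
q_\chi(\lambda)=(1-|\lambda|^2)^n\,q_\psi(\lambda)/\det(1+a^*y).
$$
Let $m=nk$. Together with (\ref{eq:sigma1}) and (\ref{eq:sigma2}), this shows that for $\chi=\chi_k$ the law of $(a,\psi)$ is proportional to
$$
|q_\psi(\lambda)|^{2\theta}\,\frac{\det(1-a^*a)^{\theta k-n}}{|\det(1+a^*y)|^{2(\theta k+n)}}\,da\cdot\sigma(\psi)^{2l}\,\nu_{m-n}(d\psi).
$$
By (\ref{eq:kernel}) and the invariance of $\det(1-a^*a)^{-2n}da$ under $\Phi_y$, the integral of the fraction over $a$ is $\const\cdot\det(1-y^*y)^{-\theta k-n}$. So $\psi$ has the law $\const\cdot|q_\psi(\lambda)|^{2\theta}\nu'$, where $\nu'$ is the law of $\chi_{k-1}$ with the density of the last parameter $a_{k-1}$ multiplied by $\det(1-|\lambda|^2a^*a)^{-\theta k-n}$.

The modified last parameter still tends to $0$, since $\det(1-a^*a)/\det(1-|\lambda|^2a^*a)$ has its only maximum at $0$. Also $\chi_k(\lambda)\to0$ in probability by (\ref{eq:contraction}). By $(*)$, the triple of $z^{1-k}\psi$ under $\nu'$ and the triple of $z^{-k}b\psi$ under $\const\cdot|q_\psi(\lambda)|^{2\theta}\nu'$ both converge in law to $h$. Passing to the limit, we obtain
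\begin{equation}
\E\bigl[G(\xi,x)\,e^{2\theta\Re\xi(\lambda)}\bigr]=\const\cdot\E G\bigl(\xi-n\log(1-\ov\lambda z),\,x\bigr).
\label{eq:shift}
\end{equation}
To justify the limit, use test functions $G_1/(1+e^{2\theta\Re\xi(\lambda)})$ with bounded continuous $G_1$. The case $G_1=1$ shows that the constants converge to a finite positive number.

Let $\mathcal A$ be the additive group generated by the sequences $(\lambda^j)_{j\ge1}$, $|\lambda|<1$. For $t\in\mathcal A$ put $e_t=\exp(2\theta\Re\sum t_j\xi_j)$. Iteration of (\ref{eq:shift}) shows that multiplying the measure by $e_t/\E e_t$ shifts $\xi_j$ by $n\ov t_j/j$ and does not change the law of $x$. It also shows that
$$
\Lambda(t)=\log\E e_t-n\theta\sum_j|t_j|^2/j
$$
is additive on $\mathcal A$.

By rotation invariance, $\Lambda((\lambda^j))$ depends only on $|\lambda|$. Let $t^{(p)}$ be the sum of the generators corresponding to the $p$ points $\lambda e^{2\pi ik/p}$. As $p\to\infty$, we have $e_{\pm t^{(p)}}\to1$ a.s. and $\sum_j|t_j^{(p)}|^2\to0$. The Fatou lemma gives $\liminf\,\pm p\Lambda((\lambda^j))\ge0$. So $\Lambda=0$, and
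$$
\E\bigl[G(x)e_t\bigr]=\E G(x)\cdot\exp\Bigl(n\theta\sum_j|t_j|^2/j\Bigr)
$$
for bounded $G$ and $t\in\mathcal A$.

Now let $t$ be any finitely supported sequence. The Taylor polynomials of $\exp(-\sum t_jz^j/j)$ have the form $\prod(1-\lambda_iz)$ with $\max|\lambda_i|\to0$. The corresponding elements of $\mathcal A$ converge to $t$ with errors $o(1)\,j2^{-j}$. The variables $e_t$ for these elements are bounded in $L^2$, because $e_t^2=e_{2t}$. So the last identity holds for all finitely supported $t$, which proves the lemma. \hfill$\square$

\punct{The unimodular part.}
\label{ss:sugawara}
We are going to differentiate (\ref{eq:level}), and this requires an integrability property.

\begin{lemma}
\label{l:integrable}
For all $i$ and $\varrho<\infty$, the variable $\|x[i]\|$ is integrable over the event $\|x[1]\|\le\varrho$.
\end{lemma}

{\sc Proof.} Since $x$ is independent of $\xi$, we may restrict to the event $|\xi_1|,\dots,|\xi_i|\le1$. So it suffices to prove the statement for $h^+$.

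Put $Z=\rho_1\wt F(0)$. Then $h^+=Z^{-1}(1+za_1^*\chi_0)^{-1}\rho_1\wt F$ and
$$
h^+[1]=-Z^{-1}a_1^*\chi_0Z+\wt F(0)^{-1}\wt F[1].
$$
The matrices $\wt F(0)$ and $\wt F[1]$ depend only on $a_1,a_2,\dots$ Put $\Theta=\|Z^{-1}a_1^*\|\,\|Z\|$. For $n\ge2$ a matrix element of $\chi_0$ has a bounded density in $\C$. Testing on the top singular vectors of $Z^{-1}a_1^*$ and $Z$, we get
$$
\mathbf P\bigl(\|h^+[1]\|\le\varrho\ \big|\ a_1,a_2,\dots\bigr)\le\min(1,C\varrho^2\Theta^{-2}).
$$
On the other hand, $Z^{-1}=Z^{-1}a_1^*a_1+\wt F(0)^{-1}\rho_1$ and $\|\rho_1\|\le\min(1,\|Z\|\,\|\wt F(0)^{-1}\|)$. Therefore
$$
\|h^+[i]\|\le\|Z^{-1}\|\,\|\rho_1\|\sum_{j\le i}\|\wt F[j]\|\le(1+\Theta)\,\|\wt F(0)^{-1}\|\sum_{j\le i}\|\wt F[j]\| .
$$
The Cauchy--Schwarz inequality and the $L^2$ bounds of Subsect.~\ref{ss:convergence} finish the proof. \hfill$\square$

\smallskip

An element $\eta\in\mathfrak{sl}_n[z,z^{-1}]$ acts on $\SL(n,\C)$-valued series $x$ with $x(0)=1$ by the holomorphic vector field
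\begin{equation}
J_\eta:\quad\dot x=x\eta-(x\eta x^{-1})_{\le0}\,x ,
\label{eq:field}
\end{equation}
where $(\cdot)_{\le0}$ retains the nonpositive powers of $z$. This is the infinitesimal form of $h\mapsto h\omega$. Choose a basis $e_a$ of traceless Hermitian matrices with $\tr e_ae_b=\delta_{ab}$, and put $J_j^a=J_{e_az^j}$. Let $\mathsf D$ be the field $\dot x=zx'$. If $zx^{-1}x'=\sum\tau_jz^j$, then
$$
\mathsf D=\sum_{j\ge1}\sum_a\tr(e_a\tau_j)\,J_j^a .
$$
We denote the conjugate antiholomorphic fields by a bar.

On functions of finitely many coefficients of $x$ we have the Sugawara identity
\begin{equation}
\sum_aJ_0^aJ_0^a+2\sum_{j\ge1}\sum_aJ_{-j}^aJ_j^a=2n\,\mathsf D .
\label{eq:sugawara}
\end{equation}
Indeed, it suffices to check it on holomorphic polynomials, graded by $\deg x[i]=i$. They form a restricted module of level zero. Both sides have the commutator $-2njJ_j^a$ with $J_j^a$; for the left side see \cite{Kac}, \S12.8. Their difference preserves the degree and kills constants, so every polynomial in its image vanishes at $x=1$. The image is stable under the left invariant fields $J_j^a$, $j\ge1$. Hence it is zero.

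Let $\mathcal N_d$ be the finite-dimensional group of the series $x$ modulo $z^{d+1}$. We claim that for $f\in C_c^\infty(\mathcal N_d)$ and $0\le j\le d$,
\begin{equation}
\E J_{-j}^af=\E\bigl[\,\ov J{}_j^af-l\,\tr(e_a\tau_j)f\,\bigr],\qquad\tau_0=0 .
\label{eq:ward}
\end{equation}
For $j=0$ this is the invariance under constant loops. For $j\ge1$ let $A$ be unitarily conjugate to the matrix unit $E_{12}$. Put $\eta=Az^{-j}-A^*z^j$ and $\omega_t=e^{t\eta}$. This is a $2\pi$-periodic family of polynomial loops.

To first order in $t$, the space $\omega_t\cH_+$ is the graph of the operator sending $z^ip$ to $tz^{i-j}Ap$ for $0\le i<j$, and to zero for $i\ge j$. Computing the trace of the derivative of (\ref{eq:projection}) and using $\tr A=0$, we get
\begin{equation}
\frac d{dt}\Big|_{t=0}\log c(h,\omega_t)=\Re\sum_{i=1}^j i\,\tr\bigl((h^+)^{-1}[j-i]\;h^+[i]\,A\bigr)=\Re\tr(A\tau_j).
\label{eq:dlog}
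\end{equation}

Consider the periodic function $V(t)=f(h\omega_t)\,c(h,\omega_t)^{2l}$, where $f$ is evaluated on the unimodular part of the holomorphic factor. The function $c(h,\omega_t)^2$ is real analytic, so its logarithmic derivative tends to infinity at its zeros. By (\ref{eq:dlog}) and the cocycle identity, $\tau_j(h\omega_t)$ tends to infinity there. Hence $V$ vanishes near these zeros and is smooth. Moreover,
$$
V'(t)=G(h\omega_t)\,c(h,\omega_t)^{2l},\qquad G=(J_\eta+\ov J_\eta)f+2lf\Re\tr(A\tau_j).
$$
By (\ref{eq:field}), $G$ vanishes outside the support of $f$ and is affine in the real and imaginary parts of $x[d+1],\dots,x[2d]$, with bounded coefficients. It is integrable by Lemma \ref{l:integrable}. So (\ref{eq:level}) and the Fubini theorem give $2\pi\E G=\E\int_0^{2\pi}V'(t)\,dt=0$.

The expression $G$ is real-linear in $A$, and our matrices $A$ span $\mathfrak{sl}_n$ over the reals. The complex-linear part of the identity $\E G=0$ is (\ref{eq:ward}).

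Apply (\ref{eq:ward}) to $J_j^af$ and sum according to (\ref{eq:sugawara}). We get
$$
2\theta\,\E\mathsf Df=\E\Bigl[\sum_a\ov J{}_0^aJ_0^af+2\sum_{j\ge1}\sum_a\ov J{}_j^aJ_j^af\Bigr].
$$
Add the conjugate identity and note that $\E(J_0^a+\ov J{}_0^a)^2f=4\E\ov J{}_0^aJ_0^af$. The result is $\E\mathcal Lf=0$, where
$$
\mathcal L=\frac1{4\theta}\sum_a(J_0^a+\ov J{}_0^a)^2+\frac2\theta\sum_{j=1}^d\sum_a\ov J{}_j^aJ_j^a-\mathsf D-\ov{\mathsf D}.
$$

Let $Y$ solve (\ref{eq:SDE}) with the $B_j$ replaced by their traceless parts. Then $\mathcal L$ is the generator of the diffusion on $\mathcal N_d$
$$
x_t(z)=Y_t(0)^{-1}\,x_{-T}(e^{-T-t}z)\,Y_t(e^{-t}z),\qquad -T\le t\le0 .
$$
This process solves a linear stochastic equation, so its martingale problem is well posed. The Echeverr\'ia theorem (\cite{EK}, Theorem 4.9.17) says that a probability measure annihilating $\mathcal LC_c^\infty$ is then stationary. Take $x_{-T}=x$ independent of the Brownian motions. It follows that, modulo $z^{d+1}$, the series $x$ has the same law as
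\begin{equation}
\bigl[Y_0(0)^{-1}x(e^{-T}z)Y_0(0)\bigr]\cdot\bigl[Y_0(0)^{-1}Y_0(z)\bigr].
\label{eq:stationary}
\end{equation}

By the It\^o formula, the logarithm of the squared length of a row of $Y_t(0)$, or of a column of $Y_t(0)^{-1}$, is a Brownian motion with drift $(n-1)/\theta$. Since $(n-1)/\theta<1$, we have $e^{-T}\|Y_0(0)\|\,\|Y_0(0)^{-1}\|\to0$ in probability. So the first bracket in (\ref{eq:stationary}) tends to $1$, and the second converges in law to $x$.

The traces of the $B_j$ contribute an independent scalar factor to $Y_0(0)^{-1}Y_0(z)$. The logarithm of its determinant is $\sqrt{2/\theta}\sum_jz^j\int_{-T}^0e^{jt}\,d\tr B_j$, and the variances of its coefficients tend to $n/(\theta j)$. Together with Lemma \ref{l:gauss}, this proves Theorem \ref{th:2}. \hfill$\square$

\punct{Start of the proof of Theorem \ref{th:3}. The spectral measure.}
Replacing $(\chi_0,a_k)$ by $(1,\chi_0^*a_k)$ changes neither the $R_k$ nor the law of the parameters $a_k$. So until the last subsection we assume that $\chi_0=1$. We fix an exponent
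$$
1<p<\min(2,\theta).
$$

Put $Q_k=\Pi_{K,k}(z,y)^{-1}$. By (\ref{eq:LR}),
\begin{equation}
\begin{pmatrix}\chi_kQ_k\\Q_k\end{pmatrix}=\cT(a_k,z)\cdots\cT(a_{K+1},z)\begin{pmatrix}y\\1\end{pmatrix},\qquad
\cT(a,z)=\begin{pmatrix}z\wt\rho^{\,-1}&\wt\rho^{\,-1}a\\z\rho^{-1}a^*&\rho^{-1}\end{pmatrix}.
\label{eq:transfer}
\end{equation}
For $K=0$, $y=1$ this is the matrix Szeg\H o recursion with Verblunsky coefficients $-a_1^*,-a_2^*,\dots$ We use the following classical facts (\cite{DPS}, Chapter 3). There is a positive matrix measure $M$ on $\T$ of total mass $1$ with these coefficients, and it determines them. The Bernstein--Szeg\H o densities
$$
W_k(\zeta)=\Pi_k(\zeta)\Pi_k(\zeta)^*
$$
have the same Fourier coefficients as $M$ in degrees $-k,\dots,k$.

The measure $M$ a.s. has no atoms. Indeed, the convolutions of $M$ and of $W_k$ with the Fej\'er kernel of degree $k$ coincide. An atom with trace $\mu$ therefore forces $\int\|W_k\|^p\,d\zeta\ge\mu^pk^{p-1}/C$. But by (\ref{eq:moments}) the expectation of this integral is $O(k^{p(p-1)/\theta})=o(k^{p-1})$.

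Our goal is to find $\varkappa\in(0,\infty)$ such that, for continuous $\varphi$,
\begin{equation}
N^{-n/\theta}\int\varphi(\zeta)F(r\zeta)F(r\zeta)^*\,d\zeta\ \to\ \varkappa\int\varphi\,dM\qquad\text{in }L^1(\Omega).
\label{eq:goal}
\end{equation}

\punct{The main estimate.}
Fix $r<1$ and an integer $H\ge1$. For $0\le K\le H$ put
$$
\Psi_K(y)=\E\Pi_{K,H}(z,y)\Pi_{K,H}(z,y)^*,\qquad m_K=\Psi_K(1).
$$
The matrix $\Psi_K(y)$ is scalar for scalar $y$. If $s$ is the smallest singular value of $y$, then $s\cdot1=y'y$ for a contraction $y'$. So Lemma \ref{l:moments}a gives
\begin{equation}
\Psi_K(s)\le\Psi_K(y)\le m_K .
\label{eq:sandwich}
\end{equation}
Since $\E R(a_k,w)R(a_k,w)^*\le1$, it follows that $m_0\le m_1\le\dots\le m_H=1$.

\begin{lemma}
\label{l:main}
For $1\le K\le H$,
$$
m_K-m_0\le C\Bigl[\frac KN+\Bigl(\frac KN\Bigr)^{p-1}\Bigl(\frac HK\Bigr)^{p(p-1)/\theta}\Bigr].
$$
\end{lemma}

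{\sc Proof.} {\it Step 1.} We show that for $0\le s\le1$,
\begin{equation}
m_K-\Psi_K(s)\le C(1-s)^{p-1}\Bigl(\frac{H+1}{K+1}\Bigr)^{p(p-1)/\theta}.
\label{eq:step1}
\end{equation}
Write $P_s(z)=\Pi_{K,H}(z,s)$. Then $P_s^{-1}=s\cT_{21}+\cT_{22}$, where $\cT_{ij}$ are the blocks of the product in (\ref{eq:transfer}). Put $\cC=P_1\cT_{22}$. We have $1-\cC=P_1\cT_{21}$, and therefore
$$
P_1=\bigl(s+(1-s)\cC\bigr)P_s .
$$
Hence $|P_1|\le(1+(1-s)\|\cC\|)\,|P_s|$, and
$$
|P_1|^2-|P_s|^2\le|P_1|^2\min\bigl(1,2(1-s)\|\cC\|\bigr)\le2(1-s)^{p-1}|P_1|^2\,\|\cC\|^{p-1}.
$$

On the circle the product in (\ref{eq:transfer}) belongs to $\U(n,n)$, so $\cT_{22}\cT_{22}^*-\cT_{21}\cT_{21}^*=1$. This means that $P_1P_1^*=\cC+\cC^*-1$ on $\T$. As $\cC$ is holomorphic and $\cC(0)=1$, it is the Szeg\H o projection of $P_1P_1^*$. By the M.~Riesz theorem,
$$
\int\|\cC(r\zeta)\|^p\,d\zeta\le C\int\|P_1(\zeta)\|^{2p}\,d\zeta .
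$$
Average the bound for $|P_1|^2-|P_s|^2$ over $\Omega$ and over $\arg z$. The H\"older inequality with exponents $p$, $p/(p-1)$ and estimate (\ref{eq:moments}) give (\ref{eq:step1}).

{\it Step 2.} For every contraction $w$,
\begin{equation}
\E R(a_k,w)R(a_k,w)^*\ge1-C\|1-w^*w\|/k .
\label{eq:step2}
\end{equation}
As in (\ref{eq:sandwich}), we may replace $w$ by its smallest singular value $s$. Write $a=a_k$. After averaging over the phase of $a$, the left side becomes
$$
\sum_{i\ge0}s^{2i}\,\E a^{*i}(1-a^*a)a^i\ \ge\ 1-(1-s^2)\sum_{i\ge1}\E|a^i|^2 .
$$
For $X=R(a,1)R(a,1)^*$ we have $X-1=\sum_{i\ge1}\bigl((-a)^i+(-a^*)^i\bigr)$. So the last sum equals $\frac12\E|X-1|^2$, which is at most $C/k$ by Lemma \ref{l:moments}b.

{\it Step 3.} Let $0\le K<K'\le\min(2K+1,H)$. Start the recursion from $\chi_K=1$. By (\ref{eq:kernel}),
$$
1-w_k^*w_k\le R_k^*(1-w_{k-1}^*w_{k-1})R_k+(1-r^2).
$$
Therefore $\|1-w_k^*w_k\|\le(2/N)\sum_{j=K}^k\|R_{j+1}\cdots R_k\|^2$. For $k\le K'$ these products have bounded fourth moments, by (\ref{eq:moments}). So the $L^2(\Omega)$-norm of $\|1-w_k^*w_k\|$ is at most $C(K+1)/N$.

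Put $P=R_{K+1}\cdots R_{K'}$. Summing (\ref{eq:step2}) over $K<k\le K'$ and using the Cauchy--Schwarz inequality, we get
$$
n-\E|P|^2\le C(K+1)/N .
$$
Let $s$ be the smallest singular value of $\chi_{K'}$. Then $1-s\le\|1-w_{K'}^*w_{K'}\|$. Since $m_K=\E P\,\Psi_{K'}(\chi_{K'})P^*$, inequalities (\ref{eq:sandwich}) and (\ref{eq:step1}) give
\begin{multline*}
n(m_{K'}-m_K)\le n-\E|P|^2+\E|P|^2\bigl(m_{K'}-\Psi_{K'}(s)\bigr)\le\\
\le C\Bigl[\frac{K+1}N+\Bigl(\frac{K+1}N\Bigr)^{p-1}\Bigl(\frac{H+1}{K+1}\Bigr)^{p(p-1)/\theta}\Bigr].
\end{multline*}
The total exponent of $K+1$ in the last term is $(p-1)(1-p/\theta)>0$. Summation over $K+1=1,2,4,\dots$ proves the lemma. \hfill$\square$

\punct{Convergence of the chaos.}
Fix $0<\epsilon<t$, put $K=\lfloor\epsilon N\rfloor$, $H=\lfloor tN\rfloor$, and let $r\uparrow1$.

\begin{lemma}
\label{l:decorrelation}
The numbers $m_K$ have a limit $m(\epsilon,t)$. The covariances between the entries of $\Pi_{K,H}\Pi_{K,H}^*$ taken at $(r\zeta,y)$ and at $(r\zeta',y')$ are bounded. For each $\Delta>0$ they tend to zero uniformly over contractions $y,y'$ and points with $|\zeta-\zeta'|\ge\Delta$.
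\end{lemma}

{\sc Proof.} By (\ref{eq:moments}), every moment of $\Pi_{K,H}$ is bounded for $r$ close to $1$. By compactness, it suffices to consider sequences $r,\zeta,\zeta',y,y'$ along which $y$ and $y'$ converge.

By (\ref{eq:rotation}), we may use the factors $\cT(\zeta^{K-k}a_k,r)$ in (\ref{eq:transfer}). Consider the process with independent increments
$$
\sum_{K<k\le\tau N}\bigl(\cT(\zeta^{K-k}a_k,r)-1\bigr),\qquad\epsilon\le\tau\le t .
$$
Its increments have means and variances $O(N^{-1})$ and fourth moments $O(N^{-2})$. By (\ref{eq:beta}) and the functional central limit theorem, it converges in law to a process $\Xi$ with
$$
d\Xi=\begin{pmatrix}\bigl(\frac n{2\theta\tau}-1\bigr)d\tau&(\theta\tau)^{-1/2}dB\\ (\theta\tau)^{-1/2}dB^*&\frac n{2\theta\tau}\,d\tau\end{pmatrix},
$$
where $B$ is a complex matrix Brownian motion. For two points $\zeta,\zeta'$ the convergence is joint and the limits are independent. Indeed, up to $o(1)$, the only nonzero cross covariances are the sums $\sum_k(\ov\zeta\zeta')^{k-K}/(\theta k+n)=O(1/(K\Delta))$ and their conjugates.

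The products (\ref{eq:transfer}) solve linear equations driven by these processes. Each driving process is a martingale with bounded variance plus a drift of bounded variation. Under these conditions the solutions converge jointly in law to the solutions of the limiting It\^o equations $d\cT=d\Xi\cdot\cT$, by \cite{KP}, Theorem 5.4.

Hence the two matrices $\Pi_{K,H}^{-1}=\cT_{21}y+\cT_{22}$ converge in law to independent matrices. The limits are invertible, since $\Pi_{K,H}$ is tight. The moment bounds allow us to pass to the limit in the means and covariances. \hfill$\square$

\smallskip

Let $|\varphi|\le1$ be continuous, and put
$$
I=\int\varphi(\zeta)\,\Pi_H(r\zeta)\Pi_H(r\zeta)^*\,d\zeta .
$$
Let $W(\zeta)$ be the Poisson integral of $W_K$ at the point $r\zeta$. The measures $W(\zeta)d\zeta$ have total mass $1$. They converge weakly to $M$ at every point of $\Omega$, as one sees from the Fourier coefficients. By subharmonicity, $\Pi_K\Pi_K^*(r\zeta)\le W(\zeta)$. So (\ref{eq:sandwich}) gives
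$$
\E\bigl[\Pi_H\Pi_H^*(r\zeta)\,\big|\,\cF_K\bigr]=\Pi_K\,\Psi_K(\chi_K)\,\Pi_K^*\le m_KW(\zeta).
$$
The difference of the two sides is a positive matrix, and the integral of its trace over $\Omega\times\T$ equals $n(m_K-m_0)$. Therefore
\begin{equation}
\E\Bigl\|\E[I\,|\,\cF_K]-m_K\int\varphi\,W\,d\zeta\Bigr\|\le n(m_K-m_0).
\label{eq:mean}
\end{equation}

By Lemma \ref{l:decorrelation}, for each $\Delta>0$ the conditional variance of $I$ given $\cF_K$ is at most
$$
o(1)+C(\epsilon,t)\iint_{|\zeta-\zeta'|\le\Delta}\tr W(\zeta)\,\tr W(\zeta')\,d\zeta\,d\zeta' .
$$
The double integral is at most $n^2$. As $M$ has no atoms, it tends to zero a.s. when first $r\uparrow1$ and then $\Delta\downarrow0$. So $I-\E[I\,|\,\cF_K]\to0$ in $L^2$. Combining this with (\ref{eq:mean}) and Lemma \ref{l:main}, we get
$$
\limsup_{r\uparrow1}\E\Bigl\|I-m(\epsilon,t)\int\varphi\,dM\Bigr\|\le C\bigl[\epsilon+\epsilon^{p-1}(t/\epsilon)^{p(p-1)/\theta}\bigr].
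$$
The right side tends to zero with $\epsilon$, and $m(\epsilon,t)$ is monotone in $\epsilon$. Thus $I\to m(t)\int\varphi\,dM$ in $L^1$, where $m(t)=m(0+,t)$.

Taking $\varphi=1$, we see that $m(t)=\lim m_0$. Lemma \ref{l:main} with $K=H$ gives $m(t)\ge1-C(t+t^{p-1})$, so $m(t)>0$ for small $t$.

Recall that $F_H=\Pi_H/(\mu_1\cdots\mu_H)$. We have proved (\ref{eq:goal}) for $F_H$ in place of $F$, with the constant $\varkappa(t)=\const\cdot t^{n/\theta}m(t)$. Since $F_k$ is a martingale, $\varkappa(t)$ is nondecreasing. By Lemma \ref{l:tail}, for $t\ge1$ we have
$$
\E|F_H(z)|^2\le CN^{n/\theta},\qquad \E|F(z)-F_H(z)|^2\le(e^{C/t}-1)\,\E|F_H(z)|^2 .
$$
So $\varkappa(t)$ increases to a finite positive limit $\varkappa$, and letting $t\to\infty$ we obtain (\ref{eq:goal}).

Since $h^+=F(0)^{-1}F$, this proves Theorem \ref{th:3}a, with
\begin{equation}
\cM=\varkappa\,F(0)^{-1}M\,(F(0)^{-1})^*,\qquad S=\varkappa\bigl(F(0)^*F(0)\bigr)^{-1}.
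\label{eq:chaos}
\end{equation}

\punct{Reconstruction of the Schur parameters.}
We return to a general $\chi_0$ and put $b_k=\chi_0^*a_k$. Both $M$ and $F$ are functions of the sequence $(b_k)$. These functions commute with simultaneous unitary conjugation.

Write the polar decomposition $F(0)=uA$, $A>0$. By (\ref{eq:chaos}),
$$
S^{-1/2}\cM S^{-1/2}=u^*Mu .
$$
The laws of $u^*Mu$ and of $M$ are both invariant under conjugation by constant unitary matrices, and the two measures always lie in the same orbit. So the two laws coincide. This proves Theorem \ref{th:3}b.

By part a), $h^+$ a.s. determines $u^*Mu$, and hence the matrices $u^*b_ku$. The value at $0$ of the function $F$ constructed from this conjugated sequence is $u^*F(0)u=Au$. Its polar decomposition gives $u$, and so we recover all the $b_k$.

Finally, by (\ref{eq:symmetry}), the matrix $h^0$ equals $\chi_0$ times the middle factor constructed from the data $(1,b_1,b_2,\dots)$. This determines $\chi_0$, and then $a_k=\chi_0b_k$. Theorem \ref{th:3} is proved. \hfill$\square$

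\begin{thebibliography}{99}

\bibitem{Bav1} Baverez G. {\it Unitarising measures for Kac--Moody algebras.} arXiv:2602.06094.

\bibitem{Bav2} Baverez G. {\it Non-Abelian multiplicative chaos on the circle.} arXiv:2607.18824.

\bibitem{CN} Chhaibi R., Najnudel J. {\it On the circle, Gaussian multiplicative chaos and beta ensembles match exactly.} arXiv:1904.00578.

\bibitem{DPS} Damanik D., Pushnitski A., Simon B. {\it The analytic theory of matrix orthogonal polynomials.} Surv. Approx. Theory 4 (2008), 1--85.

\bibitem{DS} Diaconis P., Shahshahani M. {\it On the eigenvalues of random matrices.} J. Appl. Probab. 31A (1994), 49--62.

\bibitem{DTT} Dorey N., Tong D., Turner C. {\it A matrix model for WZW.} J. High Energy Phys. (2016), no.~8, 007.

\bibitem{EK} Ethier S.N., Kurtz T.G. {\it Markov processes. Characterization and convergence.} Wiley, 1986.

\bibitem{GR} Gamboa F., Rouault A. {\it Operator-valued spectral measures and large deviations.} J. Statist. Plann. Inference 154 (2014), 72--86.

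\bibitem{Hua} Hua L.K. {\it Harmonic analysis of functions of several complex variables in the classical domains.} Amer. Math. Soc., 1963.

\bibitem{Kac} Kac V.G. {\it Infinite-dimensional Lie algebras.} Third edition, Cambridge Univ. Press, 1990.

\bibitem{KN} Killip R., Nenciu I. {\it Matrix models for circular ensembles.} Int. Math. Res. Not. (2004), no.~50, 2665--2701.

\bibitem{Kri} Krishnapur M. {\it From random matrices to random analytic functions.} Ann. Probab. 37 (2009), 314--346.

\bibitem{KP} Kurtz T.G., Protter P. {\it Weak limit theorems for stochastic integrals and stochastic differential equations.} Ann. Probab. 19 (1991), 1035--1070.

\bibitem{LN} Lambert G., Najnudel J. {\it Subcritical multiplicative chaos and the characteristic polynomial of the C$\beta$E.} arXiv:2407.19817.

\bibitem{Ner-Hua} Neretin Yu.A. {\it Hua-type integrals over unitary groups and over projective limits of unitary groups.} Duke Math. J. 114 (2002), 239--266.

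\bibitem{Ner} Neretin Yu.A. {\it Radial parts of Haar measures and probability distributions on the space of rational matrix-valued functions.} Preprint, arXiv, January 2016.

\bibitem{Pic1} Pickrell D. {\it Invariant measures for unitary groups associated to Kac--Moody Lie algebras.} Mem. Amer. Math. Soc. 146 (2000), no.~693; see also arXiv:funct-an/9510005.

\bibitem{Pic2} Pickrell D. {\it Notes on invariant measures for loop groups.} arXiv:2207.09913.

\bibitem{PS} Pressley A., Segal G. {\it Loop groups.} Oxford Univ. Press, 1986.

\end{thebibliography}

\noindent
Key words: characteristic functions, Haar measure, loop groups, Birkhoff factorization, Schur parameters, multiplicative chaos

\smallskip
\noindent
MSC 22E67, 28C10, 47A48, 60B20, 60G57

\end{document}
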